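# Tight Subsidy Bounds for Truthful Exchange Markets with Approximation Ratios up to One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the exchange market of Zheng, Cheng, Xu and Deng, agents with budgets trade a divisible resource under prices and limits chosen by a manager. Their truthful mechanism obtains half of the optimal market liquid welfare, with a subsidy that is guaranteed only to be at most the agents' total utility. This paper determines how far that subsidy can be reduced.

When budgets and endowments are public, we find the least worst-case subsidy of an ex post truthful $\rho$-approximate mechanism for every $0<\rho\le 1/2$. As a fraction of the optimal market liquid welfare, it is exactly $\rho+(1-\rho)\ln(1-\rho)$. As a fraction of total utility, it is given by the root of an explicit equation. At $\rho=1/2$ the two fractions are about $15.3\%$ and $13.5\%$. Each is attained by a deterministic mechanism for any number of agents. The lower bounds hold for every $0<\rho<1$, already for two agents and for randomized mechanisms. When budgets are private, no subsidy bounded by a constant multiple of the optimal market liquid welfare suffices for any $\rho>0$.

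## 1 Introduction

The operator of a thin market often has to pay for trade to take place. A seller who expects a higher price for claiming a higher cost will make that claim, and a buyer reasons in the same way. Removing both incentives can require paying the seller more than the buyer is charged. The operator therefore needs to know how much money a given level of efficiency costs.

Zheng, Cheng, Xu and Deng [11] raised this issue for exchange markets with budgets. Their manager cannot dictate an allocation. She collects valuations and announces a unit price and a trading interval for each agent, after which the agents trade freely. For general markets, they give a truthful mechanism that obtains half of the optimal market liquid welfare $\mathrm{OPT}$, with a subsidy at most the agents' total utility [11, Theorem 2]. They ask whether a constant ratio is possible with no subsidy.

Their subsidy bound holds for every mechanism with nonnegative gains from trade, so it leaves the cost of the ratio $1/2$ undetermined. We compute that cost exactly, together with the cost of every smaller ratio.

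### 1.1 Our Contributions

We measure the subsidy against total utility, as in [11], and also against $\mathrm{OPT}$. The answers are a function $\eta^*(\rho)$, constructed in Section 3, and

$$\sigma^*(\rho)=\rho+(1-\rho)\ln(1-\rho).$$

Truthfulness is meant in the ex post sense used in the proof of [11, Theorem 2] (see Definition 1).

- **Lower bounds (Theorem 1).** Let $0<\rho<1$. In the worst case, every truthful $\rho$-approximate mechanism, even a randomized one, needs a subsidy of at least $\sigma^*(\rho)$ times $\mathrm{OPT}$ and at least $\eta^*(\rho)$ times the total utility. In particular, the question of [11] has a negative answer.

- **Private budgets (Theorem 2).** If budgets must also be reported truthfully, the subsidy is unbounded relative to $\mathrm{OPT}$ for every $\rho>0$.

- **Matching mechanisms (Theorem 3).** For public budgets and endowments and $0<\rho\le1/2$, each bound of Theorem 1 is attained by a deterministic mechanism. Theorem 1 uses two agents and a buyer whose budget never binds. Thus, in this range, further agents and binding budgets add nothing to the worst-case cost. The main tool is a reduction of an arbitrary market to a weighted family of bilateral trades.

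At the ratio $1/2$, the comparison is as follows.

| Subsidy relative to | Guarantee in [11] | Mechanism of [11] on Example 1 | Best possible |
|---|---|---|---|
| Total utility | $1$ | $1/2$ | $\eta^*(1/2)\approx0.1345$ |
| $\mathrm{OPT}$ | none | unbounded | $(1-\ln 2)/2\approx0.1534$ |

### 1.2 Related Work

**Trade without Subsidies.** Myerson and Satterthwaite [9] showed that efficient bilateral trade generally requires a deficit. Hagerty and Rogerson [5] related dominant strategies and budget balance to posted prices. Blumrosen and Dobzinski [2] approximate welfare without a deficit in several exchange settings, using distributional information or dispersed endowments.

The closest lower bound is due to Dütting et al. [4, Theorem 1]: without prior information, no truthful, individually rational and deficit-free mechanism for bilateral trade approximates welfare within a constant. The zero-subsidy case of our Theorem 1 is essentially their result, carried over to the model of [11]. Our contribution is the exact amount of subsidy that overcomes this impossibility.

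**Trade with Subsidies.** Tatur [10] determined the asymptotic trade-off between deficit and inefficiency in large double auctions. Bei et al. [1] found the exact trade-off between expected subsidy and gains from trade for Bayesian mechanisms in matching markets. Le, Hämäläinen and Barilla [6] minimize the worst-case deficit of efficient mechanisms under interim participation. These works assume a prior, and their traders have no budgets.

**Auctions with Budgets.** Liquid welfare was introduced by Dobzinski and Paes Leme [3]. We use the allocation of their Uniform Price Auction to weight our bilateral trades. Lu and Xiao [7] improved the ratio for one-sided auctions by giving winners with lower values only part of their shares. Our first trading rule borrows this idea, in order to raise revenue. Payments follow Myerson [8], and we convert them into prices and intervals as in [11].

### 1.3 Paper Organization

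Section 2 states the model, and Section 3 constructs the two subsidy curves. Section 4 proves the lower bounds. Section 5 gives the matching mechanisms, and Section 6 concludes.

## 2 Model

Agent $i\in[n]$ has an endowment $\Gamma_i\ge0$, a budget $B_i\ge0$ and a private valuation $v_i\ge0$ per unit. Endowments and budgets are public, except in Theorem 2.

**Exchange Constraints.** A mechanism maps reports to an interval $I_i=[-l_i,r_i]$ containing $0$ and a price $\lambda_i\ge0$ for each agent.

- If $v_i\ge\lambda_i$, agent $i$ is a buyer with capacity $\min\{r_i,B_i/\lambda_i\}$, where $B_i/0=\infty$.
- Otherwise she is a seller with capacity $\min\{l_i,\Gamma_i\}$.

A vector $\mathbf x$ of net purchases is *reachable* if $\sum_i x_i=0$, everyone trades in her own direction and within her capacity, and either all buyers or all sellers exhaust their capacities. These are the capacities used in [11, Lemma 2].

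**Agent Utility.** Agent $i$ pays $p_i=\lambda_ix_i$ and has utility $u_i=v_ix_i-p_i\ge0$. Her *market utility* is the minimum of $u_i$ over reachable states.

**Definition 1 (Truthfulness).** A mechanism is *truthful* if, at every valuation profile, no agent can raise her market utility by misreporting while the others report truthfully.

As in the analysis of [11, Section 5.2], the other agents thus trade according to the valuations that they report. Our lower bounds also cover any stronger notion of truthfulness.

**Definition 2 (Approximation).** The *market liquid welfare* of $\mathbf x$ is

$$\mathrm{MLW}(\mathbf x)=\sum_i\big(v_i\Gamma_i+\min\{v_ix_i,B_i\}\big).$$

Its maximum subject to $\sum_ix_i=0$ and $x_i\ge-\Gamma_i$ is $\mathrm{OPT}$. A mechanism is *$\rho$-approximate* if every state reachable under truthful reports has $\mathrm{MLW}\ge\rho\cdot\mathrm{OPT}$.

Write $S=-\sum_ip_i$ for the subsidy, $U=\sum_iu_i$ for the total utility, and $G=\sum_iv_ix_i$ for the gains from trade. Then $S=U-G$.

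**Definition 3 (Subsidy Rates).** A mechanism has *welfare rate* $\sigma$ if $S\le\sigma\cdot\mathrm{OPT}$ in every state reachable under truthful reports. It has *utility rate* $\eta$ if $S\le\eta U$ in every such state, or equivalently $(1-\eta)U\le G$.

A profitable mechanism in the sense of [11] has both rates $0$. For randomized mechanisms, all quantities in these definitions are replaced by their expectations, which we assume to be finite.

**Example 1.** Take two agents with $(v,B,\Gamma)=(H,1,0)$ and $(0,0,1)$, where $H\ge1$. Then $\mathrm{OPT}=1$. In the mechanism of [11, Section 5], the first agent receives the whole unit for every positive report, so she pays nothing. The second agent would sell $\min\{1,1/s\}$ on reporting $s<H$, and nothing on reporting $s>H$. She therefore receives $1+\ln H$. Hence $S/\mathrm{OPT}=1+\ln H$, and $S/U=1/2$ at $H=1$.

## 3 Optimal Trading Curves

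A *trading curve* is a non-increasing function $g:(0,1)\to[0,1]$. We extend it by $g(0)=g(0^+)$ and by $g=0$ on $[1,\infty)$. It specifies the fraction of a unit that is sold when the seller's valuation is $r$ times the buyer's.

If the buyer's valuation is $1$, the welfare is $g(r)+r(1-g(r))$. This is at least $\rho$ exactly when $g(r)$ is at least

$$h(r)=\frac{\max\{\rho-r,0\}}{1-r}.$$

Direct integration gives $\int_0^1h=\sigma^*(\rho)$. The gains from trade are $(1-r)g(r)$, and Myerson's payments leave the two agents a total utility of

$$J_g(r)=\int_r^1g(r/z)\,dz+\int_r^1g(t)\,dt=\int_r^1\Big(1+\frac r{t^2}\Big)g(t)\,dt. \tag{1}$$

By dominated convergence in the first expression,

$$J_g(0):=\lim_{r\to0}J_g(r)=g(0)+\int_0^1g. \tag{2}$$

Call $g$ *$(\rho,\eta)$-feasible* if

$$g(r)\ge h(r)\quad\text{and}\quad(1-\eta)J_g(r)\le(1-r)g(r)\qquad\text{for all }r\in(0,1).$$

The curve with the smallest $\eta$ follows $h$ down to a point $a$. Below $a$ it trades more than the welfare guarantee requires, and keeps the second inequality tight. For $a\in(0,\rho)$, set

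$$\eta_a=1-\frac{\rho-a}{J_h(a)},\qquad m_a=\frac{-(1-\eta_a)J_h'(a)-h(a)}{1-a}.$$

When $\eta_a>0$, let $g_a=h$ on $[a,\infty)$ and

$$g_a(r)=h(a)+m_a\int_r^a\Big(\frac ta\Big)^{\eta_a-1}\Big(\frac{1-a}{1-t}\Big)^{2\eta_a}dt\qquad(0\le r\le a). \tag{3}$$

**Lemma 1 (Extremal Curve).** *For each $\rho\in(0,1)$, exactly one $a\in(0,\rho)$ has $\eta_a>0$ and $g_a(0)=1$. For this $a$, put $g^*=g_a$ and $\eta^*(\rho)=\eta_a$. Then:*

1. *$g^*$ is a continuous $(\rho,\eta^*(\rho))$-feasible trading curve that vanishes on $[\rho,\infty)$.*
2. *No trading curve is $(\rho,\eta)$-feasible with $\eta<\eta^*(\rho)$.*
3. *$\sigma^*(\rho)/(1+\sigma^*(\rho))\le\eta^*(\rho)\le\rho/(1+\rho)$.*
4. *If $\rho\le1/2$, then $2g^*(r/2)-g^*(r)\le1$ for all $r\ge0$.*

Appendix A contains the proof and closed forms for $J_h$ and $J_h'$. For $\rho=1/2$, solving $g_a(0)=1$ numerically gives $a\approx0.0391$ and $\eta^*\approx0.1345$. No proof depends on these decimals.

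## 4 Lower Bounds on the Subsidy

**Theorem 1.** *Let $0<\rho<1$, and consider a truthful $\rho$-approximate mechanism, possibly randomized. If it has welfare rate $\sigma$, then $\sigma\ge\sigma^*(\rho)$. If it has utility rate $\eta$, then $\eta\ge\eta^*(\rho)$. Both bounds hold already for two agents with fixed public budgets and endowments.*

### 4.1 From Mechanisms to Trading Curves

Let agent 1 be $(b,1,0)$ and agent 2 be $(s,0,1)$. Trade occurs only if agent 1 is a buyer and agent 2 is a seller. The quantity is then the smaller of their capacities, so the reachable state is unique. Let $x(s,b)$ be the expected quantity under truthful reports, and let $U_1(s,b)$ and $U_2(s,b)$ be the expected utilities.

**Lemma 2.** *The function $x$ is non-increasing in $s$ and non-decreasing in $b$. For $s<b$,*

$$U_1(s,b)\ge\int_s^bx(s,z)\,dz,\qquad U_2(s,b)\ge\int_s^bx(z,b)\,dz.$$

*Proof.* Fix the random choices of the mechanism. Suppose that agent 1, with true valuation $b'$, buys $y>0$ units at price $\lambda$. If her valuation is $b$ and she reports $b'$, she buys the same quantity when $b\ge\lambda$ and nothing otherwise. Her utility is therefore at least $(b'-\lambda)y+(b-b')y$. This bound is trivial when $y=0$.

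Taking expectations, and arguing in the same way for agent 2, truthfulness gives

$$U_1(s,b)\ge U_1(s,b')+(b-b')\,x(s,b'),\qquad U_2(s,b)\ge U_2(s',b)+(s'-s)\,x(s',b).$$

Exchanging the true and reported valuations and adding yields monotonicity. Summing over increasingly fine partitions of $[s,b]$ yields the integral bounds, since utilities are nonnegative. ∎

A mechanism need not treat all scales of valuations alike, because the public budget provides a unit of money. We remove this dependence by taking the least trade over all scales.

*Proof of Theorem 1.* For $r\in(0,1)$, define

$$g(r)=\inf_{0<b\le1}x(rb,b).$$

By Lemma 2, $g$ is a trading curve. When $s<b\le1$, we have $\mathrm{OPT}=b$, and the expected welfare is $bx+s(1-x)$. Hence $g\ge h$.

For $0<s<z<b\le1$ we have $x(s,z)\ge g(s/z)$ and $x(z,b)\ge g(z/b)$. Lemma 2 and (1) show that at the profile $(rb,b)$,

$$U\ge b\,J_g(r),\qquad G=b\,(1-r)\,x(rb,b). \tag{4}$$

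Suppose the mechanism has welfare rate $\sigma$. By (4), $\sigma\ge J_g(r)-(1-r)x(rb,b)$ for every $b\in(0,1]$. Thus $\sigma\ge J_g(r)-(1-r)g(r)$. Letting $r\to0$ and using (2) gives

$$\sigma\ge\int_0^1g\ge\int_0^1h=\sigma^*(\rho).$$

Suppose it has utility rate $\eta$, where we may assume $\eta<1$. By (4), $(1-\eta)J_g(r)\le(1-r)x(rb,b)$ for every $b\in(0,1]$. Thus $g$ is $(\rho,\eta)$-feasible, and Lemma 1(2) gives $\eta\ge\eta^*(\rho)$. ∎

### 4.2 Private Budgets

The large-market mechanism of [11] extends to private budgets. In that setting the manager sees a reported budget, while the true budget determines the agent's capacity. In general markets, this rules out every finite welfare rate.

**Theorem 2.** *Let $0<\rho\le1$. Consider a $\rho$-approximate mechanism, possibly randomized, under which agents cannot gain by misreporting their valuations and budgets. For every $H\ge4/\rho$, the market of Example 1 has $\mathrm{OPT}=1$ and expected subsidy at least*

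$$\frac{\rho^2}{8}\ln\frac{\rho H}{4}-1.$$

*Proof.* Give agent 2 a valuation $s\in[1,\rho H/4]$, and let $c=2s/\rho$. Then $1\le c\le H/2$.

First let agent 1 have valuation $c$ and budget $c$, and let $y\le1$ be the random quantity that she buys. The optimum is $c$ and the welfare is at most $cy+s$, so $\mathbb E[y]\ge\rho/2$. Her price is at most $c$ whenever $y>0$.

Now let agent 1 have valuation $H$ and budget $1$. By reporting $(c,c)$, she buys at least $\min\{y,1/c\}\ge y/c$ units and gains at least $H/2$ on each. Her expected utility from the truth is therefore at least $H\rho/(4c)$. Since prices are nonnegative, her expected truthful purchase satisfies

$$x(s,H)\ge\frac{\rho}{4c}=\frac{\rho^2}{8s}.$$

By Lemma 2, agent 2 with valuation $0$ receives at least $\int_1^{\rho H/4}\rho^2/(8s)\,ds$ in expectation. Agent 1 pays at most $1$. ∎

## 5 Pairwise Trading Mechanism with Optimal Unprofitability

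**Theorem 3.** *Let $0<\rho\le1/2$. For markets with any number of agents and public budgets and endowments:*

1. *There is a deterministic truthful $\rho$-approximate mechanism with welfare rate $\sigma^*(\rho)$.*
2. *There is a deterministic truthful $\rho$-approximate mechanism with utility rate $\eta^*(\rho)$.*

*Under truthful reports, each mechanism has a unique reachable state.*

### 5.1 Mechanism Design

In Example 1, the seller is expensive because she can push up the market price and still sell. We prevent this by computing a reference price from a fictitious auction of the entire stock. Only agents strictly below that price will sell, and their exact reports have no effect on it.

Choose the unit of resource so that $\sum_j\Gamma_j=1$. The *reference price* is the number $q\ge0$ with

$$\sum_{k:\,v_k>q}B_k\ \le\ q\ \le\sum_{k:\,v_k\ge q}B_k. \tag{5}$$

The largest $q$ satisfying the right inequality also satisfies the left one. The solution is unique, since two solutions $q<q'$ would give $q'\le\sum_{v_k\ge q'}B_k\le\sum_{v_k>q}B_k\le q$.

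If $q>0$, define *shares* $w_i$ that sum to $1$, following [3]. Set $w_i=B_i/q$ when $v_i>q$, and $w_i=0$ when $v_i<q$. Divide any remainder among the agents with $v_i=q$, in proportion to their budgets. By (5), $qw_i\le B_i$ for every $i$.

Write $\bar v_i=v_i/q$. In sums weighted by $w_i$, we omit the agents with $w_i=0$. Thus $\bar v_i\ge1$ in every such term.

We reserve $w_i\Gamma_j$ units of agent $j$'s endowment for agent $i$. A *trading rule* $X:[0,\infty)\times(0,\infty)\to[0,1]$ determines the fraction $X_{ij}=X(\bar v_j,\bar v_i)$ of these units that is sold.

**Definition 4 (Admissible Rule).** A trading rule is *admissible* if it has the following properties.

- **(R1)** $X(s,b)$ is continuous and non-increasing in $s$, and non-decreasing in $b$. It vanishes for $s\ge1$, and $X(s,b)=X(s/b,1)$ for $b\le1$.
- **(R2)** $bX(s,b)+s(1-X(s,b))\ge\rho(2-1/b)$ whenever $s<1\le b$.
- **(R3)** $bX(s,b)-\int_1^bX(s,z)\,dz\le1$ whenever $b\ge1$.

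These properties will give truthfulness, the approximation ratio and budget feasibility, respectively.

> **Algorithm 1: Pairwise Trading Mechanism**
>
> **Input:** Agents $(v_i,B_i,\Gamma_i)_{i\in[n]}$ and an admissible rule $X$.
>
> **Output:** Exchange constraints $(I_i,\lambda_i)_{i\in[n]}$.
>
> 1. Compute $q$. If $q=0$, set all $x_i^+=x_i^-=0$. Otherwise set
> $$x_i^+=w_i\sum_j\Gamma_jX_{ij},\qquad x_j^-=\Gamma_j\sum_iw_iX_{ij}.$$
> 2. Let $x_i^\pm(z)$ be the result of Step 1 when agent $i$ alone changes her report to $z$. Set
> $$x_i=x_i^+-x_i^-,\qquad u_i=\int_0^{v_i}x_i^+(z)\,dz+\int_{v_i}^\infty x_i^-(z)\,dz.$$
> 3. Let $I_i$ be the interval with endpoints $0$ and $x_i$. Set $\lambda_i=v_i-u_i/x_i$ if $x_i\ne0$, and $\lambda_i=v_i$ otherwise.

Clearly $\sum_ix_i=0$ and $x_j^-\le\Gamma_j$. Moreover, $x_i^+>0$ requires $v_i\ge q$, while $x_i^->0$ requires $v_i<q$. So no agent both buys and sells.

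### 5.2 Market Outcomes

A buyer's report can change both the reference price and the shares. The next lemma bounds her purchase by what it would be if they stayed fixed.

**Lemma 3 (Monotonicity).** *If $q>0$, then*

$$x_i^+(z)\le w_i\sum_j\Gamma_jX(\bar v_j,z/q)\qquad(0<z\le v_i), \tag{6}$$

*with equality when $z>q$ or $z=v_i$, and*

$$x_j^-(z)=\Gamma_j\sum_iw_iX(z/q,\bar v_i)\qquad(z\ge v_j). \tag{7}$$

*If $q=0$, both left-hand sides vanish. Consequently, $x_i^+(\cdot)$ is non-decreasing and $x_i^-(\cdot)$ is non-increasing.*

*Proof.* Let $q(z)$ and $w_k(z)$ be the price and shares after the change of report. Equation (5) gives the following invariance: if a report changes while staying strictly on the same side of the reference price, then the price and all shares are unchanged.

We first prove (6). Equality at $z=v_i$ is the definition. Equality for $z>q$ follows from invariance, since the term $j=i$ is zero on both sides.

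It remains to treat $z\le q$ with $z<v_i$ and $w_i(z)>0$. Here $z\ge q(z)$. If $z>q(z)$, invariance would give $q=q(z)<z$. Hence $q(z)=z$. We claim that $w_i(z)\le w_i$.

- If $z=q$, then $v_i>q$ and $w_i(z)\le B_i/q=w_i$.
- If $z<q$, every $k\ne i$ with $w_k>0$ has $v_k>z$. Thus $w_k(z)=B_k/z\ge w_k$, and the claim follows because shares sum to $1$.

By (R1),

$$x_i^+(z)=w_i(z)\sum_{j\ne i}\Gamma_jX(v_j/z,1)\le w_i\sum_j\Gamma_jX(\bar v_j,z/q).$$

For $v_j\le z<q$, equation (7) follows from invariance. For $z\ge\max\{v_j,q\}$, its right-hand side is zero. Its left-hand side is also zero, since $z<q(z)$ would imply $q=q(z)>z$ by invariance.

If $q=0$, the last argument still gives $x_j^-(z)=0$ for $z\ge v_j$, and invariance gives $x_i^+(z)=0$ for $0<z\le v_i$. Finally, $x_i^+(0)=0$. Since the starting profile was arbitrary, monotonicity follows from (R1). ∎

**Lemma 4 (Truthfulness).** *Algorithm 1 is truthful. Under truthful reports, its only reachable state is $\mathbf x$, and agent $i$ has utility $u_i$.*

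*Proof.* If $x_i>0$, Lemma 3 gives $0\le u_i\le v_ix_i$, so $0\le\lambda_i\le v_i$. By the equality case of (6) and by (R3),

$$\lambda_ix_i\le v_ix_i-\int_q^{v_i}x_i^+(z)\,dz=qw_i\sum_j\Gamma_j\Big(\bar v_iX_{ij}-\int_1^{\bar v_i}X(\bar v_j,z)\,dz\Big)\le qw_i\le B_i.$$

Thus agent $i$ is a buyer with capacity $x_i$.

If $x_i<0$, then (7) and continuity give $u_i>0$. Hence $\lambda_i>v_i$, and agent $i$ is a seller with capacity $|x_i|$. If $x_i=0$, monotonicity gives $u_i=0$. The capacities on the two sides have equal sums, so $\mathbf x$ is the only reachable state.

Now suppose agent $i$ reports $z$, and let $x_i(z)$ and $u_i(z)$ be the values computed in Step 2. In any reachable state she trades $\tau x_i(z)$ for some $\tau\in[0,1]$. Her utility is then

$$\tau\big(u_i(z)+(v_i-z)x_i(z)\big).$$

Since $x_i(\cdot)$ is non-decreasing,

$$u_i-u_i(z)=\int_z^{v_i}x_i(t)\,dt\ge(v_i-z)x_i(z).$$

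Together with $u_i\ge0$, this shows that her utility is at most $u_i$. ∎

### 5.3 Approximation Ratio

**Lemma 5.** *For $\rho\le1/2$, Algorithm 1 is $\rho$-approximate. Moreover, $\mathrm{OPT}\ge q$.*

*Proof.* If $q=0$, every agent has $v_i=0$ or $B_i=0$, so not trading is optimal. Assume $q>0$. If each agent ends with $w_i$ units, she contributes $\min\{v_iw_i,\,B_i+v_i\Gamma_i\}\ge qw_i$. Hence $\mathrm{OPT}\ge q$.

For any feasible trade $\mathbf y$, we have $\sum_iy_i=0$, so

$$\mathrm{MLW}(\mathbf y)=\sum_i\big(v_i\Gamma_i+\min\{v_iy_i,B_i\}-qy_i\big).$$

If $v_i\le q$, the $i$th term is at most $q\Gamma_i$, because $y_i\ge-\Gamma_i$. If $v_i>q$, it is at most $v_i\Gamma_i+B_i(1-q/v_i)$, and $B_i=qw_i$. Therefore

$$\mathrm{OPT}\le q\sum_{i,j}w_i\Gamma_j\Big(\max\{1,\bar v_j\}+1-\frac1{\bar v_i}\Big). \tag{8}$$

On the other hand, $B_i\ge qw_i$ and the concavity of $\min\{\cdot,1\}$ give

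$$\mathrm{MLW}(\mathbf x)\ge q\sum_{i,j}w_i\Gamma_j\Big(\min\{\bar v_iX_{ij},1\}+\bar v_j(1-X_{ij})\Big). \tag{9}$$

Each bracket in (9) is at least $\rho$ times the corresponding bracket in (8):

- If $\bar v_j\ge1$, the bracket in (9) equals $\bar v_j$, and the one in (8) is at most $2\bar v_j$.
- If $\bar v_j<1$ and $\bar v_iX_{ij}\ge1$, the two brackets are at least $1$ and at most $2$, respectively.
- In the remaining case, the required inequality is (R2). ∎

### 5.4 Subsidy

If $q=0$, there are no payments. Otherwise, define

$$\Phi(s,b)=\int_0^bX(s,z)\,dz+\int_s^\infty X(z,b)\,dz.$$

Integrating (6) and (7), and summing the gains over pairs, we obtain

$$U\le q\sum_{i,j}w_i\Gamma_j\,\Phi(\bar v_j,\bar v_i),\qquad G=q\sum_{i,j}w_i\Gamma_j(\bar v_i-\bar v_j)X_{ij}. \tag{10}$$

It is therefore enough to control one pair at a time.

For the welfare rate, a buyer at the reference price receives only the minimum $h$. A buyer above that price receives more, and pays the reference price for the extra units. This revenue covers the entire cost of her trades.

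**Lemma 6 (Welfare Rate).** *For $\rho\le1/2$, the rule*

$$X(s,b)=\begin{cases}h(s/b)&\text{if }b\le1,\\ \max\{2\rho-s,0\}&\text{if }b>1\end{cases}$$

*is admissible, and Algorithm 1 with this rule has welfare rate $\sigma^*(\rho)$.*

*Proof.* For $s\le\rho$ we have $h(s)\le\rho\le2\rho-s$, and (R1) follows. The left-hand side of (R3) equals $X(s,b)\le1$.

Property (R2) holds for $b=1$ by the definition of $h$, and it is immediate for $s\ge2\rho$. If $b>1$ and $s<2\rho$, then $X=2\rho-s$ and

$$bX+s(1-X)=2\rho+(b-1-s)X.$$

For $b\ge2$, this is at least $2\rho$. For $b<2$, it is at least $2\rho-sX\ge2\rho-\rho^2\ge2\rho-\rho/b$. So the rule is admissible.

Next consider the subsidy of a pair, $D(s,b)=\Phi(s,b)-(b-s)X(s,b)$. It vanishes for $s\ge1$, so let $s<1$.

For $b=1$, it vanishes when $s\ge\rho$ and equals $J_h(s)-(\rho-s)$ when $s\le\rho$. This function is convex by (12) in Appendix A. Its values at $0$ and $\rho$ are $\sigma^*(\rho)$ and $0$. Hence $D(s,1)\le\sigma^*(\rho)$.

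For $b>1$, write $X=X(s,b)\le1-s$. Then

$$D(s,b)=\int_0^1h(s/z)\,dz-(1-s)X+\frac{X^2}2\le\int_0^1h(s/z)\,dz-\frac{(1-s)X}2.$$

The integral vanishes if $s\ge\rho$. Otherwise it is at most

$$\Big(1-\frac s\rho\Big)h(s)\le\frac{(1-2s)(\rho-s)}{1-s}\le(1-s)(\rho-s)\le\frac{(1-s)X}2.$$

Thus $D(s,b)\le0$ for $b>1$. By (10) and Lemma 5,

$$S\le\sigma^*(\rho)\,q\sum_{i:\,v_i=q}w_i\le\sigma^*(\rho)\cdot\mathrm{OPT}. \tag{11}$$

∎

For the utility rate, we apply the extremal curve after capping each buyer's valuation at twice the reference price.

**Lemma 7 (Utility Rate).** *For $\rho\le1/2$, the rule*

$$X(s,b)=g^*\big(s/\min\{b,2\}\big)$$

*is admissible, and Algorithm 1 with this rule has utility rate $\eta^*(\rho)$.*

*Proof.* Let $c=\min\{b,2\}$. Property (R1) follows from Lemma 1(1) and $\rho\le1/2$. For $s<1\le b$, the inequality $g^*\ge h$ gives

$$bX+s(1-X)\ge cX+s(1-X)\ge\rho c\ge\rho(2-1/b),$$

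which is (R2). For $b\ge1$, monotonicity and Lemma 1(4) give

$$bX(s,b)-\int_1^bX(s,z)\,dz\le X(s,1)+c\big(X(s,c)-X(s,1)\big)\le2g^*(s/2)-g^*(s)\le1,$$

which is (R3).

For $s<1\le b$, equation (1) gives $\Phi(s,b)=c\,J_{g^*}(s/c)+(b-c)X(s,b)$. The feasibility of $g^*$, which extends to $r=0$ by continuity, implies

$$(1-\eta^*(\rho))\,\Phi(s,b)\le(c-s)X(s,b)+(b-c)X(s,b)=(b-s)X(s,b).$$

For $s\ge1$, both $\Phi$ and $X$ vanish. Summing with (10) yields $(1-\eta^*(\rho))U\le G$. ∎

Theorem 3 follows from Lemmas 4–7.

**When a Subsidy Is Paid.** The mechanism of Lemma 6 loses money only if a single agent at the reference price has a share greater than $1-\rho$.

To see this, let $v_i=q$ and $w_i\le1-\rho$. If $w_i(z)>0$ for some $z<q$, then $q(z)=z$, as in the proof of Lemma 3. By (5),

$$z\ge\sum_{k\ne i:\,v_k\ge q}B_k\ge(1-w_i)q\ge\rho q.$$

For this buyer, the first integral in $\Phi$ may therefore start at $\rho$. For $s<\rho$, the subsidy of each of her pairs is then at most $(1-\rho)h(s)+(\rho-s)h(s)-(1-s)h(s)=0$, and for $s\ge\rho$ it vanishes.

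## 6 Conclusion

With public budgets and endowments, we have determined the least subsidy for every approximation ratio up to $1/2$, relative both to total utility and to the optimal market liquid welfare. In particular, the factor $1$ in the subsidy bound of [11, Theorem 2] can be replaced by $\eta^*(1/2)\approx0.1345$, and by nothing smaller.

For $\rho>1/2$, our lower bounds remain valid, but we have not matched them. Our reduction lets only agents below the reference price sell, and this is insufficient for larger ratios. Do binding public budgets increase the necessary subsidy at some achievable ratio above $1/2$?

## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 1

Let $g$ be a continuous trading curve. Differentiating (1) gives

$$J_g'(r)=-\Big(1+\frac1r\Big)g(r)+\int_r^1\frac{g(t)}{t^2}\,dt,\qquad J_g''(r)=-\Big(1+\frac1r\Big)g'(r), \tag{12}$$

where the second identity holds wherever $g$ is differentiable. Thus $J_h$ is strictly convex on $(0,\rho]$, with $J_h(\rho)=J_h'(\rho)=0$. Writing $\Lambda(r)=\ln\frac{\rho(1-r)}{(1-\rho)r}$, integration gives, for $0<r\le\rho$,

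$$-J_h'(r)=2h(r)+(1-\rho)\Lambda(r),\qquad J_h(r)=2(\rho-r)-(1-\rho)\Big(\ln\frac{1-r}{1-\rho}+r\Lambda(r)\Big).$$

By strict convexity and (2), the ratio $J_h(r)/(\rho-r)$ decreases strictly from $1+\sigma^*(\rho)/\rho$ to $0$ on $(0,\rho)$. Let $a_0$ be the point where it equals $1$. Then $\eta_a>0$ exactly for $a\in(0,a_0)$. On this interval, $\eta_a$ is strictly decreasing and less than $1$.

Convexity also gives $-J_h'(a)\ge J_h(a)/(\rho-a)$. Hence

$$-(1-\eta_a)J_h'(a)\ge1,\qquad m_a\ge1-\rho>0. \tag{13}$$

**Existence.** Substituting $t=ay$ in (3) gives

$$g_a(0)=h(a)+a\,m_a\int_0^1y^{\eta_a-1}\Big(\frac{1-a}{1-ay}\Big)^{2\eta_a}dy.$$

This is continuous in $a\in(0,a_0)$, and the integral lies between $(1-a)^2/\eta_a$ and $1/\eta_a$.

As $a\to0$, the number $\eta_a$ has a positive limit and $m_a=O(\ln(1/a))$. So $g_a(0)\to\rho<1$. As $a\to a_0$, we have $\eta_a\to0$, so $g_a(0)\to\infty$ by (13). Therefore some $a\in(0,a_0)$ has $g_a(0)=1$.

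Fix any such $a$, and write $g^*=g_a$ and $\eta^*=\eta_a$. By (3) and (13), $g^*$ is a continuous trading curve that vanishes on $[\rho,\infty)$.

**Part (1).** Let $F(r)=(1-r)g^*(r)-(1-\eta^*)J_{g^*}(r)$. On $[a,1)$ we have $J_{g^*}=J_h$. Thus $F(a)=0$, and the monotonicity of $J_h(r)/(\rho-r)$ gives $F\ge0$ on $[a,1)$.

On $(0,a)$, equation (3) gives

$$\frac{(g^*)''(r)}{(g^*)'(r)}=-\frac{1-\eta^*}{r}+\frac{2\eta^*}{1-r}. \tag{14}$$

By (12) and (14),

$$F''=(1-r)(g^*)''-2(g^*)'+(1-\eta^*)\Big(1+\frac1r\Big)(g^*)'=0.$$

The definition of $m_a$ gives

$$F'(a^-)=-(1-a)m_a-h(a)-(1-\eta^*)J_h'(a)=0.$$

Consequently,

$$(1-r)g^*(r)=(1-\eta^*)J_{g^*}(r)\qquad(0<r\le a). \tag{15}$$

The right-hand side is convex by (12). At $a$ it has value $\rho-a$, and by (13) it has slope at most $-1$. It is therefore at least $\rho-r$ on $(0,a]$. This proves $g^*\ge h$, so $g^*$ is feasible.

**Part (2).** Suppose $g$ is $(\rho,\eta)$-feasible with $\eta<\eta^*$. Then $g$ is also $(\rho,\eta^*)$-feasible. The bounded function $d=\max\{g^*-g,0\}$ vanishes on $[a,1)$, because $g\ge h$.

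For $r<a$, subtract the feasibility inequality for $g$ from (15). Since $1+r/t^2\le2/r$ for $t\ge r$, this gives

$$d(r)\le\frac{2}{r(1-a)}\int_r^ad(t)\,dt.$$

Grönwall's inequality, applied backwards from $a$ on each interval $[\varepsilon,a]$, shows that $d=0$. Thus $g\ge g^*$. For $r<a$ it follows that

$$(1-r)g(r)\ge(1-\eta)J_{g^*}(r)=\frac{1-\eta}{1-\eta^*}\,(1-r)g^*(r).$$

Letting $r\to0$ gives $g(0)>1$, a contradiction.

Parts (1) and (2) show that every root $a$ yields the least feasible $\eta$. Since $\eta_a$ is strictly decreasing, the root is unique.

**Part (3).** Letting $r\to0$ in (15) and using (2) gives $\eta^*/(1-\eta^*)=\int_0^1g^*$. This integral lies between $\int_0^1h=\sigma^*(\rho)$ and $\rho$.

**Part (4).** Let $\rho\le1/2$. It suffices to show that $(1-g^*(r))/r$ is non-increasing on $(0,\infty)$.

By Part (3), $\eta^*\le1/3$, so (14) is nonpositive for $r<a<1/2$. Since $(g^*)'<0$ there, $1-g^*$ is concave on $[0,a]$. It vanishes at $0$, so the quotient is non-increasing on $(0,a]$.

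On $[a,\rho]$ the quotient equals $(1-\rho)/(r(1-r))$, which decreases because $\rho\le1/2$. On $[\rho,\infty)$ it equals $1/r$. Continuity at $a$ and $\rho$ completes the proof. ∎
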